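\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fk}{\hat f_{\mathrm{KDE}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EMSE}{\mathrm{EMSE}}
\newcommand{\AMSE}{\mathrm{AMSE}}
\DeclareMathOperator{\Tr}{Tr}

\title{Consistency of Density Estimation from Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency, error bound and convergence rates of the Markov Chain Density Estimator of De Simone and Morandini, in every dimension. The normalization constant is controlled by deleting sample points, with no analysis of spacings or of individual kernels. For the variant that extends the kernel estimate, the volume term in the error bound turns out to be unnecessary. For the interpolated variant, we show by an example that the stated hypotheses do not suffice, and we prove the result under an explicit regularity condition on the density.
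\end{abstract}

\section{Introduction}

Many methods for clustering and outlier detection begin by estimating the density of the data. The usual tool is Kernel Density Estimation (KDE), whose errors are well understood \cite{Scott}. A random walk on the sample offers another route, since its stationary distribution carries information about the density \cite{HSJ}.

De Simone and Morandini \cite{DM} turn such a stationary distribution into a density by extending it beyond the sample and normalizing it. Their main theoretical claim is that the resulting Markov Chain Density Estimator (MCDE) is consistent when $h\to0$ and $V/(Nh^D)\to0$. Here $N$ is the sample size, $h$ the bandwidth, $D$ the dimension and $V$ the volume of the convex hull of the sample. The difficulty lies in the normalization constant. They split it into boundary, domain, volume and trapezoid contributions, distinguish several regimes of spacings, and check kernels individually. The argument is one-dimensional and partly heuristic. We know of no later proof.

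In the proof below, the first variant of the estimator is handled by one inequality. The second is handled by the following observation: the interpolant at a given location depends on at most $D+1$ nodes, so every other sample point can be deleted and then treated as an independent draw.

The tools are classical. Counting essential points by exchangeability goes back to Efron \cite{Efron} and Clarkson and Shor \cite{CS}. For $D\ge2$ we also use a simplex of maximal volume, a standard device of convex geometry, and the leave-one-out variance computation of \cite{RW,FV}. Related deletion arguments for quadrature on random nodes appear in \cite{DP,LPSZ}. We prove what we need of each.

Section~\ref{sec:est} defines the estimators and states the theorem. Section~\ref{sec:app} derives the rates and gives the counterexample, and section~\ref{sec:concl} concludes. The proof occupies the appendices: appendix~\ref{sec:err} reduces the error to the normalization constant, and appendix~\ref{sec:norm} estimates that constant.

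\section{Estimator and Main Result}\label{sec:est}

\subsection{Markov chain and Kernel Density Estimation}

Let $x_1,\dots,x_N$ be independent points of $\R^D$ with density $f$. We write $F(A)=\int_Af$, and $|A|$ for the volume of $A$. The kernel is a probability density $K(u)=k(|u|)$, where $k$ is bounded and nonincreasing and $k(t)=O(e^{-t})$. This covers all the kernels considered in \cite{DM}. Put
\[
K_h(u)=h^{-D}K(u/h),\qquad f_h=K_h*f,\qquad \fk(x)=\frac1N\sum_jK_h(x-x_j),\qquad \tau=\frac{K(0)}{Nh^D}.
\]
Given $b\in[0,1]$, the chain jumps from $x_i$ to $x_j$ with probability proportional to $K_h(x_i-x_j)(1-b\one_{i=j})$. These weights are symmetric, so their row sums form a stationary measure. It is proportional to $\fk(x_i)-b\tau$.

\subsection{Density estimate}

Let $H$ be the convex hull of the sample. Almost surely, the simplices spanned by the sample whose open circumballs contain no sample point triangulate $H$; this is the Delaunay triangulation. Let $L\varphi(x)=\sum_i\lambda_i(x)\varphi(x_i)$ be the piecewise linear interpolant of $\varphi$ on it, extended by zero outside $H$. For $D=1$ this is interpolation between consecutive points. For $D\ge2$ no triangulation is specified in \cite{DM}, and we have made the standard choice. The two estimators are
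\[
\hat f_a=q_a/Z_a,\qquad Z_a=\int q_a,\qquad q_1=(\fk-b\tau)_+,\qquad q_2=L(\fk-b\tau).
\]
As in \cite{DM}, the error is measured on the sample. With $\langle\cdot\rangle$ denoting the average over the sample points, it is $\EMSE_a=\langle(\hat f_a-f)^2\rangle$.

\subsection{Consistency}

Let $V=V(N)$ be any deterministic sequence with $P(|H|\le V)\to1$, and let $h=h(N)$ be deterministic. Set
\[
\eta=\tau V,\qquad \eps=h^2+\sqrt\tau,\qquad \omega(\rho)=\sup_x\big(2\rho|\nabla f(x)|-f(x)\big)_+ .
\]
Thus $\eta$ is the volume term of \cite{DM}, and $\eps^2$ is the order of the KDE error. Since $V$ is bounded away from zero, $\eta\to0$ implies $\tau\to0$. The modulus $\omega(\rho)$ is small unless $f$ falls steeply, on the scale $\rho$, from an appreciable height. With $\sigma_K^2=\int u_1^2K$ and $R(K)=\int K^2$, define
\[
\AMSE(t)=\int\left[\Big(tf+\tfrac12h^2\sigma_K^2\,|\Tr\nabla^2f|\Big)^2+\frac{R(K)}{Nh^D}f\right]f\,dx .
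\]
This is increasing in $t\ge0$. The asymptotic error of KDE is $\AMSE(0)$, and the bound in eqs.~(A.10) and (A.13) of \cite{DM} corresponds to $\AMSE(\eta)$. A bandwidth matrix $hA$ with $A$ fixed reduces to our setting by a linear change of coordinates.

\begin{theorem}
Let $f$ be bounded and $C^2$, and suppose that $h\to0$ and $\eta\to0$.
\begin{enumerate}
\item[(i)] For $\hat f_2$, assume also that $V\omega(h)\to0$. Then both estimators are consistent: there are events $A_N$ with $P(A_N)\to1$, on which $Z_a>0$, such that $\E[\EMSE_a\one_{A_N}]\to0$.
\item[(ii)] Let $\nabla^2f$ be bounded. For $\hat f_2$, assume that $V\omega(\kappa h)=o(\eta+\eps)$ for every fixed $\kappa\ge1$ and, if $D\ge2$, that one of the following holds:
\[
\text{(a) $\nabla^2f$ is integrable;}\qquad \text{(b) $V=O(N^{2/(D+4)})$ and $h\asymp N^{-1/(D+4)}$.}
\]
Then
\begin{equation}\label{eq:Z}
Z_1=1+o_P(\eps),\qquad Z_2=1+(1-b)\tau|H|+o_P(\eta+\eps),
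\end{equation}
and the events $A_N$ can be chosen so that
\begin{align*}
\E[\EMSE_1\one_{A_N}]&\le\AMSE(0)+o(\eps^2),\\
\E[\EMSE_2\one_{A_N}]&\le\AMSE\big((1-b)\eta\big)+o(\eta^2+\eps^2).
\end{align*}
\item[(iii)] If the condition on $\omega$ in (ii) is weakened to $V\omega(h)=O(\eta+\eps)$, we still have $\EMSE_2=O_P(\eta^2+\eps^2)$.
\end{enumerate}
\end{theorem}

The claim in \cite{DM} is informal, and our statement differs from it in four ways.
\begin{itemize}
\item The condition on $\omega$ is new. It replaces the informal assumption on spacings in appendix B.2 of \cite{DM}. Without some such condition the claim about $\hat f_2$ is false (section~\ref{sec:counter}).
\item An event of vanishing probability must be excluded. If $b=1$, $K$ has compact support and $f$ does not, then with positive probability all points are isolated and $Z_1=Z_2=0$.
\item The second derivative in $\AMSE$ carries an absolute value, because an upper bound is being substituted inside a square.
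\item We assume that $f$ is bounded, and in (ii) that $\nabla^2f$ is bounded, so that the KDE expansions can be averaged. For $\hat f_2$ in $D\ge2$, outside the regime (b) where \cite{DM} claims the KDE rate, the error bound also uses (a). We have not shown that (a) is necessary.
\end{itemize}

\section{Application to Rates of Convergence}\label{sec:app}

\subsection{Choice of the bandwidth}

Suppose $V=o(N)$, and take
\[
h=\max\{N^{-1/(D+4)},(V/N)^{1/(D+2)}\}.
\]
Then $\eta+\eps=O(h^2)$, so (ii) or (iii) gives $\EMSE_a=O_P(h^4)$. The rates stated in \cite{DM} follow.
\begin{itemize}
\item If $V=O(N^{2/(D+4)})$, we obtain the KDE rate $N^{-4/(D+4)}$. If $V=o(N^{2/(D+4)})$, the bound in (ii) is the KDE error $\AMSE(0)$ to leading order. This includes densities whose moment generating function is finite near zero, for which a union bound gives $V=O(\log^DN)$.
\item If $D=1$ and the variance is finite, then $NP(|x_1|>c\sqrt N)\to0$ for every $c>0$. We may take $V=o(\sqrt N)$, and the rate is $o(N^{-2/3})$. For $\hat f_1$ the choice $h=N^{-1/5}$ improves this to $N^{-4/5}$, since its bound has no volume term.
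\end{itemize}

The condition on $\omega$ is easy to check. If $|\nabla f|\le Cf$, as for Student and logistic densities, then $\omega(\rho)=0$ for small $\rho$. For a Gaussian, $|\nabla f|\le C(1+|x|)f$ gives $\omega(\rho)=O(e^{-c/\rho^2})$. Moreover $\omega$ is subadditive in $f$. Since $V\le N\le h^{-D-4}$ for large $N$, part (ii) applies to all finite mixtures of these densities.

If we only know that $\|\nabla^2f\|\le M$, a step of length $2\rho$ against the gradient gives $0\le f-2\rho|\nabla f|+2M\rho^2$. Hence $\omega(\rho)\le2M\rho^2$. So (iii) covers every compactly supported $C^2$ density. Also, for $D=1$, finite variance and bounded $f''$ suffice for the consistency of $\hat f_2$ with $h=N^{-1/3}$.

\subsection{A counterexample}\label{sec:counter}

Appendix B.2 of \cite{DM} treats the endpoints of a long gap as isolated points, and attributes this regularity to the continuity of $f$. However, a long gap can begin at the edge of a cluster, and the interpolant then carries the height of the cluster across the gap.

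Let $D=1$ and $h=N^{-1/5}$, with any $K$ and $b$. Let $\phi$ be the density proportional to $(1-x^2)_+^{11/5}$, and put $N_m=2^{200^m}$ for $m\ge1$. Let $f$ be the mixture giving weight $N_m^{-0.95}$ to the bump $\phi(x-N_m^{0.45})$, for each $m$, and the remaining weight to the standard Gaussian. Then $f$ is positive everywhere and $f''$ is bounded and continuous. The variance is finite because $\sum_mN_m^{-0.05}<\infty$. We can therefore take $V=\sqrt N$, and $\eta\to0$.

Take $N=N_m$ and fix $c\in(0,1)$ with $k(c)>0$. Bump $m-1$ is centered at $N^{0.00225}$ and has weight at least $N^{-0.005}$. With probability tending to one:
\begin{itemize}
\item no Gaussian point exceeds $\log N$;
\item bump $m$ contains a sample point;
\item the interval of length $ch$ at the right end of bump $m-1$ contains $\gtrsim N^{0.995}h^{16/5}=N^{0.355}$ sample points.
\end{itemize}
At the last point of that interval, $q_2\gtrsim N^{0.355}/(Nh)=N^{-0.445}$. The next sample point is at distance $\gtrsim N^{0.45}$. This gap alone gives $Z_2\gtrsim N^{0.005}$. Since $\langle q_2^2\rangle=O_P(1)$ by appendix~\ref{sec:err}, we get $\langle\hat f_2^2\rangle\to0$. Thus $\EMSE_2\to\int f^3>0$ in probability along $N_m$, and $\hat f_2$ is not consistent.

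\section{Conclusions and outlook}\label{sec:concl}

Both variants of MCDE are rescalings of a shifted KDE on the sample, and their scale factors can be estimated by elementary means. The first variant has the same error bound as KDE. The second pays a volume term, which cancels for the value $b=1$ used in practice, and it needs a condition that excludes steep drops of the density. As in the error analysis of \cite{DM}, the bandwidth here is deterministic and the normalization is exact. Bandwidths selected from the data remain to be studied.

\appendix

\section{Error analysis}\label{sec:err}

We first show that the theorem follows from estimates on $Z_a$, and we drop the index $a$. On the sample, $q(x_i)=f(x_i)+\beta(x_i)+\nu_i$, where
\[
\beta=\Big(1-\frac1N\Big)f_h-f+(1-b)\tau,\qquad \nu_i=\frac1N\sum_{j\ne i}\big[K_h(x_i-x_j)-f_h(x_i)\big].
\]
The usual KDE computation, with dominated convergence, gives
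\[
\E[\nu_i\mid x_i]=0,\qquad \E\nu_i^2\le\frac1N\iint K_h(x-y)^2f(x)f(y)\,dx\,dy=\frac{R(K)\int f^2+o(1)}{Nh^D},
\]
and $\beta\to0$ in $L^2(F)$. If $\nabla^2f$ is bounded, Taylor's formula gives $\beta=\frac12h^2\sigma_K^2\Tr\nabla^2f+o(\eps)$ in $L^2(F)$.

Let $t\to0$ be deterministic. On the event $|Z-1|\le t$,
\[
Z^2\,\EMSE=\big\langle((1-Z)f+\beta+\nu)^2\big\rangle\le\langle(tf+|\beta|)^2\rangle+\langle\nu^2\rangle+2\langle\beta\nu\rangle+2t|\langle f\nu\rangle| .
\]
The right side is always at least $\langle(\beta+\nu)^2\rangle\ge0$, so we may take its unrestricted expectation. The term $\langle\beta\nu\rangle$ has mean zero.

For the last term, $N^2\langle f\nu\rangle$ is the sum over $i\neq j$ of the centered variables $f(x_i)[K_h(x_i-x_j)-f_h(x_i)]$. Two of these have covariance $0$, $O(1)$ or $O(h^{-D})$ according as they share zero, one or two indices. Hence $\E\langle f\nu\rangle^2=O(1/N)$, and the last term has mean $O(tN^{-1/2})=o(t^2+\tau)$. Therefore $\E[\EMSE\,\one_{|Z-1|\le t}]\to0$, and for bounded $\nabla^2f$,
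\[
\E\big[\EMSE\,\one_{|Z-1|\le t}\big]\le\AMSE(t)+o(t^2+\eps^2).
\]

It remains to prove that $Z\to1$ in probability for (i), that \eqref{eq:Z} holds for (ii), and that $Z_2=1+O_P(\eta+\eps)$ for (iii). For (ii) we then take $t=o(\eps)$ or $t=(1-b)\eta+o(\eta+\eps)$, respectively, with $P(|Z-1|\le t)\to1$. For (iii) we take $t$ to be a large multiple of $\eta+\eps$ and use Markov's inequality.

\section{Normalization of the two estimators}\label{sec:norm}

Constants $C$ depend only on $f$, $K$ and $D$. We first replace the random hull by deterministic sets. For large $n$ there are convex sets $G_n$ with
\begin{equation}\label{eq:G}
|G_n|\le CV(n),\qquad nF(G_n^c)\to0 .
\end{equation}
For $D=1$, take the interval of half-length $V(n)$ centered at a median. With probability tending to one, the hull of $n$ points contains the median and so lies in $G_n$. Thus $F(G_n)^n\to1$, which gives \eqref{eq:G}. The case $D\ge2$ is in section~\ref{sec:high}.

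With probability tending to one, $G_n$ contains the simplex on the first $D+1$ points. So it contains a ball whose radius is bounded below, and by convexity its unit neighborhood $G_n^+$ has volume at most $CV(n)$. Also
\[
\int_{(G_n^+)^c}(f+f_h)\le2F(G_n^c)+\int_{|u|>1/h}K=o(1/n)+o(h^2).
\]
Put $W=G_N^+$ and $U=W\cap G_n^+$, with $n=\lceil\tau^{-1/2}\rceil$. The hypotheses $h,\eta\to0$ force $V(n)=o(n)$. Hence
\begin{equation}\label{eq:UW}
P(H\subset W)\to1,\qquad |W|\le CV,\qquad \tau|U|=o(\eps),\qquad \int_{U^c}(f+f_h)=o(\eps).
\end{equation}

\subsection{KDE extension}

Since $\fk$ integrates to one,
\[
0\le1-Z_1=\int\min(\fk,b\tau)\le\tau|U|+\int_{U^c}\fk .
\]
By \eqref{eq:UW} the right side has mean $o(\eps)$. This proves all the claims about $\hat f_1$.

\subsection{Linear interpolation}

Write
\[
Z_2=(1-b)\tau|H|+\int\ell,\qquad \ell(x)=L(\fk-\tau)(x)=\frac1N\sum_{i\ne j}\lambda_i(x)K_h(x_i-x_j).
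\]
We must show that $\int\ell$ is close to one. We prepare three facts, and then bound $\ell$ at a fixed point $x$.

\paragraph{The gap around $x$ has little mass.}
For $D=1$, let $B$ be the gap of the sample that contains $x$, and call its endpoints \emph{essential}. In general, for $x\in H$, let $B$ be the open circumball of the simplex containing $x$, and call its vertices essential. For $x\notin H$, let $p$ be the nearest point of $H$, let $B$ be the half-space $\{y:(y-p)\cdot(x-p)>0\}$, and call essential the vertices of a simplex containing $p$. Let $r\in(0,\infty]$ be the radius of $B$.

Then $B$ contains no sample point, and at most $D+1$ points are essential. Almost surely, $B$ and the weights $\lambda_i(x)$ are unchanged by deleting inessential points or by adding points outside $B$. Superscripts in parentheses will list deleted points.

Suppose $x_i,x_j\in B^{(ij)}$. Then one of the two is essential, and the other is essential once the first is deleted; otherwise $B^{(ij)}$ would equal $B$, $B^{(i)}$ or $B^{(j)}$ and would miss one of them. So there are at most $(D+1)^2$ such pairs. By exchangeability,
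\begin{equation}\label{eq:light}
\E F(B^{(12)})^2=P\big(x_1,x_2\in B^{(12)}\big)\le(D+1)^2\Big/\binom N2\le C/N^2 .
\end{equation}
The same bound holds for $B^{(1)}$, on replacing $N$ by $N+1$. In particular both sets have expected mass at most $C/N$.

\paragraph{Little mass means low density.}
Fix $\kappa\ge1$, and put $\rho=\kappa h$, $\omega=\omega(\rho)$ and $g=f+\omega$. By definition $|\nabla g|\le g/(2\rho)$, so
\begin{equation}\label{eq:g}
g(z)\le e^{|z-y|/(2\rho)}g(y)\quad\text{for all }y,z,\qquad\text{and hence}\qquad f_h\le Cg .
\end{equation}
If $s\le\min(r,\rho)$, each point of $B$ lies in a ball of radius $s$ inside $B$. Averaging \eqref{eq:g} over that ball gives
\begin{equation}\label{eq:sup}
\sup_Bg\le C\big(F(B)/s^D+\omega\big).
\end{equation}

\paragraph{The kernel is stable under shifts.}
For $0\le a\le2$,
\begin{equation}\label{eq:K}
\int\sup_{|v|\le a}|K(u+v)-K(u)|\,e^{|u|/2}\,du\le Ca .
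\end{equation}
Indeed $K=\int_0^{K(0)}\one_{K>y}\,dy$, and $\{K>y\}$ is a ball of radius $t\le\log(C/y)$. For its indicator the integrand vanishes outside the shell $\big||u|-t\big|\le a$. The integral is then at most $Ca(1+t)^{D-1}e^{t/2}$, which is integrable in $y$.

\medskip
The two pointwise bounds are as follows. Let $0<\delta\le1$; for $D=1$ we also allow $\delta=0$, with $\delta^{1-D}=1$.
\begin{itemize}
\item Bound for the bulk:
\begin{equation}\label{eq:bulk}
\E\big[|\ell-\fk|(x)\,\one_{r\ge\delta h}\big]\le C(\delta^{1-D}\tau+\omega).
\end{equation}
With $K_j=K_h(\cdot-x_j)$, we have $\ell-\fk=\sum_j(LK_j-K_j)/N-\tau\one_H$. Each essential $j$ contributes at most $\tau$ in absolute value. For every other $j$ we may replace $L,r$ by $L^{(j)},r^{(j)}$. So the left side of \eqref{eq:bulk} is at most
\[
(D+2)\tau+\E\big[|L^{(1)}K_1-K_1|(x)\,\one_{r^{(1)}\ge\delta h}\big].
\]
Now $x_1$ is independent of $L^{(1)}$, and we integrate over it first. If $r^{(1)}\le h$, the nodes lie within $2r^{(1)}$ of $x$, and \eqref{eq:g} and \eqref{eq:K} bound the integral by $Cg(x)r^{(1)}/h$. Otherwise it is at most $(L^{(1)}f_h+f_h)(x)$. In both cases, with $s=\min(r^{(1)},h)\ge\delta h$, \eqref{eq:sup} bounds it by
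\[
C\,\frac sh\,\sup_{B^{(1)}}g\le C\Big(\delta^{1-D}\,\frac{F(B^{(1)})}{h^D}+\omega\Big).
\]
Since $\E F(B^{(1)})\le C/N$, \eqref{eq:bulk} follows.

\item Bound for the tails:
\begin{equation}\label{eq:tail}
\E\,\ell(x)\le C\big(f(x)+\omega+\tau/\kappa\big).
\end{equation}
If $\lambda_1(x)>0$, then $x_1$ or $x_2$ lies in $B^{(12)}$. By symmetry,
\[
\E\,\ell(x)=(N-1)\,\E[\lambda_1(x)K_h(x_1-x_2)]\le2N\,\E\int_{B^{(12)}}ff_h\le CN\,\E\Big[F(B^{(12)})\sup_{B^{(12)}}g\Big].
\]
The supremum is at most $C(g(x)+F(B^{(12)})/\rho^D)$, by \eqref{eq:g} if $r^{(12)}\le\rho$ and by \eqref{eq:sup} otherwise. Now apply \eqref{eq:light}.
\end{itemize}

It remains to integrate over $x$. When $H\subset W$,
\[
\int\ell-1=\int_U(\ell-\fk)+\int_{W\setminus U}\ell-\int_{U^c}\fk .
\]
Let $S=\int_U(\ell-\fk)\one_{r(x)<\delta h}\,dx$ be the part not covered by \eqref{eq:bulk}. Then \eqref{eq:UW}, \eqref{eq:bulk} and \eqref{eq:tail} give
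\begin{equation}\label{eq:main}
\E\Big[\Big|\int\ell-1\Big|\,\one_{H\subset W}\Big]\le C\Big(\frac\eta\kappa+V\omega(\kappa h)+\delta^{1-D}\tau|U|\Big)+\E|S|+o(\eps).
\end{equation}
For $D=1$ take $\delta=0$, so that $S=0$, and recall that $\tau|U|=o(\eps)$. The choice $\kappa=1$ gives (i) and (iii). Letting $N\to\infty$ and then $\kappa\to\infty$ gives (ii). This completes the proof in one dimension, the case argued in \cite{DM}.

\subsection{Higher dimensions}\label{sec:high}

For $D\ge2$ we still have to construct the sets $G_n$ and to bound $S$.

\paragraph{The sets $G_n$.}
Fix an integer $m$. Among $mn$ sample points, let $\Sigma$ be the simplex of largest volume, which is almost surely unique. Let $G$ be the convex set of points whose barycentric coordinates with respect to $\Sigma$ all lie in $[-1,1]$. Then $|G|\le C|\Sigma|$.

A further sample point outside $G$ can replace a vertex of $\Sigma$ and increase the volume. It is therefore a vertex of the largest simplex among the $mn+1$ points. By exchangeability, $\E F(G^c)\le(D+1)/(mn)$.

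Split the $mn$ points into a bounded number of blocks of size at most $n/(D+1)$. The vertices of $\Sigma$ lie in some $D+1$ blocks, which hold at most $n$ points. A union bound over the choices of blocks gives $P(|\Sigma|\le V(n))\to1$. By Markov's inequality, for large $n$ some outcome has both $|G|\le CV(n)$ and $nF(G^c)\le2(D+1)/m$. Letting $m$ grow slowly with $n$ proves \eqref{eq:G}.

\paragraph{Small simplices.}
We have $S=N^{-1}\sum_jT(x_j)+O(\tau|U|)$, where
\[
T(z)=\int_U\big(LK_h(\cdot-z)-K_h(\cdot-z)\big)(x)\,\one_{r(x)<\delta h}\,dx .
\]
By \eqref{eq:K}, $|T|\le C\delta$. Taking $\kappa=1$ in \eqref{eq:main}, and letting $N\to\infty$ and then $\delta\to0$, proves (i).

For the rates we delete points once more. The integrand of $T$ is bounded by $C\Phi(x-z)$, where $\Phi(u)=h^{-D}e^{-|u|/h}$. Deleting $x_j$ changes it only at those $x$ for which $x_j$ is essential. Each $x$ has at most $D+1$ essential points, so
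\begin{equation}\label{eq:stab}
\frac1N\sum_j|T-T^{(j)}|(x_j)\le C\tau|U|,\qquad \sum_j|T-T^{(j)}|(z)\le C\quad\text{for every }z .
\end{equation}
By the first inequality we may replace $T(x_j)$ by $T^{(j)}(x_j)=\int T^{(j)}f+Y_j$, where $Y_j$ is bounded and has mean zero given the other points.

Linear interpolation is exact on affine functions. Taylor's formula therefore bounds $|L^{(j)}f_h-f_h|$ by $C\delta^2h^2\,\Phi*\|\nabla^2f\|$ wherever $r^{(j)}<\delta h$. Hence
\[
\Big|\int T^{(j)}f\Big|\le C\delta^2h^2J,\qquad J=\min\Big\{\int\|\nabla^2f\|,\ |U|\sup\|\nabla^2f\|\Big\}.
\]

Define $Y_1',Y_2'$ like $Y_1,Y_2$, but with $T^{(12)}$ in place of $T^{(1)},T^{(2)}$. The variable $Y_1'$ does not involve $x_2$, while $Y_2$ and $Y_2'$ are centered in $x_2$. The same holds with the indices exchanged. So
\[
\E Y_1Y_2=\E(Y_1-Y_1')(Y_2-Y_2')\le\E(Y_1-Y_1')^2\le\E\int(T^{(1)}-T^{(12)})^2f\le C/N .
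\]
The last step uses exchangeability and the second inequality of \eqref{eq:stab} for the sample without $x_1$. Thus $N^{-1}\sum_jY_j$ has second moment at most $C/N$, and
\[
\E|S|\le C\big(\tau|U|+\delta^2h^2J+N^{-1/2}\big)=C\delta^2h^2J+o(\eps).
\]

We now choose $\delta$ in \eqref{eq:main}. Under (a), $J$ is bounded, and we let $\delta\to0$ slowly enough that $\delta^{1-D}\tau|U|=o(\eps)$. Under (b), $\tau\asymp h^4$ and $|U|\le CV(\lceil\tau^{-1/2}\rceil)=O(h^{-4/(D+4)})$. The choice $\delta=h^{2/(D+1)}$ then gives
\[
\delta^{1-D}\tau|U|+\delta^2h^2J=O\big(h^{2+4/(D+1)}|U|\big)=o(h^2).
\]
In both cases the right side of \eqref{eq:main} is $C(\eta/\kappa+V\omega(\kappa h))+o(\eps)$. Parts (ii) and (iii) follow as in one dimension. \qed

\end{document}
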